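\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\packit}{\textsc{PackIt!}}
\newcommand{\Q}{\mathcal{Q}}

\title{The Shortest Game of PackIt!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the game \packit, turn $t$ consists of placing a rectangle of area $t$ or $t+1$ on the empty cells of a grid. We ask how soon the game can run out of moves. On the $n\times n$ grid the shortest game has $s(n)=\Theta(n^{2/3})$ turns, and in the two-player version either player alone can force an ending within $O(n^{2/3})$ turns. The leading constant depends on a question about primes: $\liminf s(n)/n^{2/3}$ equals $2$ if there are infinitely many primes $q$ for which $2q-1$ or $2q+1$ is prime, and it is at least $\sqrt[3]{12}$ otherwise. We also determine the length of the shortest game on every $m\times n$ grid up to an absolute constant factor. On thin grids the answer involves the exponent $0.086\ldots$ from Erd\H{o}s's multiplication table problem.
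\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Anyone who has played a packing game knows that the board can jam while much of it is still empty. The study of the worst possible jam goes back to Sands's gunport problem~\cite{sands}, and has continued under the name of \emph{clumsy packing} for dominoes~\cite{glt} and other polyominoes~\cite{goddard,mos,wau}. In those problems all pieces have the same shape. Here we consider \packit, a pen-and-paper game introduced by Garrison, Heule, and Subercaseaux~\cite{packit}, in which the available shapes depend on the factorizations of the turn number and of its successor. Its inventors studied \emph{perfect} games, which cover the whole grid. We study the opposite extreme, which to our knowledge has not been considered before.

\subsection{Definition of the problem}
The $m\times n$ grid has $m$ rows and $n$ columns, and we always take $m\le n$. A \emph{play of length $T$} is a sequence $r_1,\dots,r_T$ of pairwise disjoint rectangles of cells of the grid, where $r_t$ has area $t$ or $t+1$. A \emph{game} is a play that cannot be extended, meaning that it leaves no empty rectangle of area $T+1$ or $T+2$. Let $s(m,n)$ be the least length of a game, and let $s(n):=s(n,n)$. Figure~\ref{fig:games} shows a game of length~$4$ on the $5\times5$ grid.

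\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.76]
\fill[gray!15] (0,0) rectangle (5,5);
\draw[gray] (0,0) grid (5,5);
\filldraw[fill=violet!40] (2,3) rectangle (3,5); \node at (2.5,4) {$1$};
\filldraw[fill=lime!70] (2,0) rectangle (3,2); \node at (2.5,1) {$2$};
\filldraw[fill=teal!50] (0,3) rectangle (2,5); \node at (1,4) {$3$};
\filldraw[fill=orange!70] (0,2) rectangle (5,3); \node at (2.5,2.5) {$4$};
\draw[thick] (0,0) rectangle (5,5);
\end{tikzpicture}
\hspace{1.5cm}
\begin{tikzpicture}[scale=0.2]
\fill[gray!15] (-4,-4) rectangle (15,15);
\draw[gray!50] (-4,-4) grid (15,15);
\begin{scope}
\clip (-4,-4) rectangle (15,15);
\foreach \i in {-1,...,3}{\foreach \j in {-1,...,3}{
 \pgfmathtruncatemacro{\p}{mod(\i+\j+2,2)}
 \ifnum\p=0
  \filldraw[fill=orange!70] (5*\j-4,5*\i) rectangle (5*\j+5,5*\i+1);
 \else
  \filldraw[fill=teal!50] (5*\j,5*\i-4) rectangle (5*\j+1,5*\i+5);
 \fi}}
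\end{scope}
\draw[thick] (-4,-4) rectangle (15,15);
\end{tikzpicture}
\caption{Left: after four turns, no rectangle of area $5$ or $6$ fits. Right: the pattern of bars in Lemma~\ref{lem:weave}, drawn for $q=5$.}
\label{fig:games}
\end{figure}

\noindent\textbf{Two players.}
In the two-player version the turns alternate, and the first player who is unable to move loses. Thus $s(m,n)$ measures how quickly the players can finish if they cooperate. We will also ask how quickly one of them can bring about the end when the other resists.

\medskip
\noindent\textbf{Organization.}
A perfect game on the $n\times n$ grid has about $\sqrt2\,n$ turns~\cite[Lemma~1]{packit}. Our question is:
\begin{center}
\emph{how few turns can a game of \packit\ have?}
\end{center}
Section~\ref{sec:arith} proves that $s(n)\ge(2-o(1))n^{2/3}$, and that a game of this order of length can only stop just before two consecutive bounded multiples of primes. Section~\ref{sec:two} shows that either player can force an ending within $O(n^{2/3})$ turns. Section~\ref{sec:build} characterizes when the constant $2$ is sharp, and finds the order of magnitude of $s(m,n)$ for all $m\le n$. We use two results from analytic number theory, due to Maynard and to Ford, which are stated as Propositions~\ref{prop:maynard} and~\ref{prop:ford}.

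\section{Arithmetic Results}
\label{sec:arith}

A short game has two ingredients:
\begin{itemize}
\item \textbf{(Blocking)} The early rectangles interrupt every long run of cells in a row or a column.
\item \textbf{(A hard turn)} On some later turn $t$, both $t$ and $t+1$ have a large prime factor, so that all the available rectangles are long.
\end{itemize}
For example, in Figure~\ref{fig:games} no three consecutive cells are empty, while every rectangle of area $5$ or $6$ has a side of length at least $3$.

\begin{definition}
A \emph{stick} of length $L$ is a $1\times L$ or $L\times1$ rectangle. A partially filled grid is \emph{$L$-blocked} if it contains no empty stick of length $L$.
\end{definition}

The hardest turns have $\{t,t+1\}=\{2q,2q\pm1\}$ with both $q$ and $2q\pm1$ prime. We therefore define
\[
\Q:=\{q \text{ prime}\mid 2q-1\text{ or }2q+1\text{ is prime}\}.
\]
This set contains the Sophie Germain primes, and as far as we know it has not been proved to be infinite. The Maynard--Tao sieve supplies a substitute.

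\begin{proposition}[{Maynard~\cite[Theorem 3.4]{maynard}}]
\label{prop:maynard}
There is an integer $k$ with the following property. For any distinct positive integers $a_1,\dots,a_k$ and every sufficiently large $x$, there is an integer $z\in[x,2x]$ for which at least two of $a_1z+1,\dots,a_kz+1$ are prime.
\end{proposition}

This is the case of two primes and the interval $[x,2x]$ in Maynard's theorem. His admissibility hypothesis holds because the product of the forms is $1$ at $z=0$.

We apply it to sets in which each difference divides the two elements that form it. These sets come from Heath-Brown~\cite{hb}, and have been used to find consecutive integers with large prime factors by Hildebrand~\cite{hildebrand} and recently by Yang~\cite{yang}. Ford~\cite{fordphi} makes a similar use of the forms $a_iz+1$. We claim no novelty for the next lemma.

\begin{lemma}
\label{lem:hard}
There is a constant $C_0$ such that, for every integer $L\ge1$, there is a positive integer $t\le C_0L$ for which both $t$ and $t+1$ have a prime factor that is at least $L$.
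\end{lemma}

\begin{proof}
For every $k$ there are positive integers $a_1<\dots<a_k$ such that $a_j-a_i$ divides $a_i$ whenever $i<j$. Indeed, $\{1\}$ is such a set, and if $\{a_1,\dots,a_k\}$ is one, then so is $\{M,M+a_1,\dots,M+a_k\}$ with $M=a_1\cdots a_k$. Fix such a set for the $k$ of Proposition~\ref{prop:maynard}.

For every $L$ from some $L_0$ onward, we obtain $z\in[L,2L]$ and $i<j$ such that $a_iz+1$ and $a_jz+1$ are prime. The number $g:=a_j-a_i$ divides both $a_i$ and $a_j$. Setting
\[
t:=\frac{a_i}{g}\,(a_jz+1),\qquad\text{we have}\qquad t+1=\frac{a_j}{g}\,(a_iz+1).
\]
Both primes exceed $L$, and $t\le3a_k^2L$. For $L<L_0$ we use the $t$ found for $L_0$, so $C_0=3a_k^2L_0$ works.
\end{proof}

\begin{lemma}
\label{lem:end}
If a play of length less than $L$ leaves the grid $L$-blocked, then every game extending it has fewer than $C_0L$ turns.
\end{lemma}

\begin{proof}
Take $t$ from Lemma~\ref{lem:hard}. Since $t\ge L$, turn $t$ comes after the given play. Any rectangle of area $t$ or $t+1$ has a side divisible by a prime that is at least $L$, and so it contains a stick of length $L$. Hence turn $t$ cannot be played.
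\end{proof}

For lower bounds we count how many placements each rectangle can obstruct, a standard approach for clumsy packings.

\begin{lemma}
\label{lem:count}
Consider a game of length $T\le n-2$ on the $n\times n$ grid. If $d,\ell$ are positive integers with $d\ell\in\{T+1,T+2\}$, then
\[
(d+\ell+4)\,T(T+5)\ \ge\ 4(n-T-1)^2 .
\]
\end{lemma}

\begin{proof}
List all placements of a $d\times\ell$ rectangle in the grid, followed by all placements of an $\ell\times d$ rectangle. The list has $2(n-d+1)(n-\ell+1)\ge2(n-T-1)^2$ entries, and each of them meets some $r_t$ because the game is over.

Suppose $r_t$ has dimensions $h\times v$, so that $h+v\le hv+1\le t+2$. The number of entries it meets is at most
\begin{align*}
&(h+d-1)(v+\ell-1)+(h+\ell-1)(v+d-1)\\
&\qquad=2hv+(h+v)(d+\ell-2)+2(d-1)(\ell-1)\\
&\qquad\le(t+2)(d+\ell)+2(T+2).
\end{align*}
Summing over $t\le T$ gives
\[
2(n-T-1)^2\le\tfrac12(d+\ell)T(T+5)+2T(T+2)\le\tfrac12(d+\ell+4)T(T+5).\qedhere
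\]
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
We have $s(n)\ge2n^{2/3}-O(n^{1/3})$. Moreover, for every fixed $c<\sqrt[3]{12}$ and all sufficiently large $n$, any game on the $n\times n$ grid of length $T\le cn^{2/3}$ has $T\in\{2q-2,2q-1\}$ for some $q\in\Q$.
\end{theorem}

The constant $2$ has a simple explanation. One of the last two areas is even, so rectangles of width $2$ and length about $T/2$ must be obstructed in both directions. Horizontal and vertical walls at spacing $T/2$ have total length about $4n^2/T$, and the first $T$ turns supply about $T^2/2$ cells. These quantities agree when $T^3=8n^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $n$ is large and $T\le3n^{2/3}$, so that Lemma~\ref{lem:count} applies. Take $d=2$, and let $\ell$ be half of the even member of $\{T+1,T+2\}$. Then $d+\ell+4\le(T+14)/2$, and therefore
\[
(T+14)^3\ge8(n-T-1)^2=8n^2\bigl(1-O(n^{-1/3})\bigr).
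\]
This proves the first statement.

Now let $T\le cn^{2/3}$, and suppose that $T+1$ or $T+2$ equals $d\ell$ with $d,\ell\ge3$. From $(d-3)(\ell-3)\ge0$ we get $d+\ell+4\le(T+23)/3$. Hence $(T+23)^3\ge12(n-T-1)^2$, which is false for large $n$. So neither number has such a factorization, and in particular the odd one is prime. Write the even one as $2q$, where $q>4$ by the first statement. If $q$ were composite, we could write $q=ef$ with $e\ge2$ and $f\ge3$, and $2q=(2e)f$ would be such a factorization. Thus $q\in\Q$.
\end{proof}

The same count shows that an ending of this order always takes place at a hard turn.

\begin{theorem}[Short games need primes]
\label{thm:need}
Fix $C\ge1$, and let $n$ be sufficiently large. If a game on the $n\times n$ grid has length $T\le Cn^{2/3}$, then each of $T+1$ and $T+2$ is a prime multiplied by an integer that is at most $C^3$.
\end{theorem}

\begin{proof}
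Put $B:=C^3$ and let $a\in\{T+1,T+2\}$. By Theorem~\ref{thm:lower}, $T$ tends to infinity with $n$. If $a=d\ell$ with $d\le\ell$, then Lemma~\ref{lem:count} gives
\[
2\ell+4\ge(4-o(1))\,n^2/T^2\ge(4-o(1))\,T/B,
\]
so that $\ell\ge a/B$ for large $n$. In other words, in every factorization of $a$ into two factors, the smaller one is at most $B$.

Let $b$ be the largest divisor of $a$ with $b\le B$, and let $p$ be the least prime factor of $a/b$. Since $bp>B$, we have $a/(bp)\le B$. If $a/b$ were composite, then $p\le a/(bp)\le B$, and so $a\le B^3$. For large $n$ this is false, and hence $a/b$ is prime.
\end{proof}

By Theorems~\ref{thm:lower} and~\ref{thm:need}, any proof that $s(n)=O(n^{2/3})$ also proves Lemma~\ref{lem:hard}. In this sense the number theory cannot be avoided.

\section{Two-Player Results}
\label{sec:two}

We now show that the grid can be blocked even against an opponent who tries to prevent it. The result concerns the duration of the game, and does not decide its winner.

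\begin{theorem}[Forced ending]
\label{thm:force}
There is an absolute constant $C_1$ such that, whenever $\sqrt n\le m\le n$, each of the two players has a strategy that ends the game on the $m\times n$ grid within $C_1(mn)^{1/3}$ turns, regardless of the moves of the other.
\end{theorem}

A plan with walls in fixed positions would be easy to spoil. Instead, each short wall is given a region in which it may be built anywhere, and the regions are far enough apart that no move disturbs two of them. The player then answers every intrusion in the region where it took place, in the manner of a pairing strategy~\cite{hj}.

\begin{proof}[Proof of Theorem~\ref{thm:force}]
Call our player Alice, and put $\sigma:=\lfloor(mn)^{1/3}\rfloor$. Then $\sigma\le m$ and $n\ge\sigma^{3/2}$. We may assume that $\sigma$ is large, as only finitely many grids are left out.

Number the rows and columns from $0$, and view the grid as part of the infinite plane of cells. For $i,j\in\mathbb Z$, \emph{block-row} $i$ consists of the rows $i\sigma,\dots,(i+1)\sigma-1$, and \emph{block-column} $j$ is defined likewise. Let $B(i,j)$ be the $3\sigma\times3\sigma$ square where block-rows $i-1,i,i+1$ meet block-columns $j-1,j,j+1$. Define
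\[
\Lambda:=\{(i,j)\in\mathbb Z^2\mid j\equiv6i\pmod{37}\}.
\]
For fixed $i$, the values $j$ with $(i,j)\in\Lambda$ and a prescribed parity of $i+j$ form one residue class modulo $74$. The same holds with $i$ and $j$ exchanged.

\medskip\noindent\textbf{V-sites.}
Let $(i,j)\in\Lambda$ with $i+j$ even. Suppose that block-row $i$ meets the grid, and that all $3\sigma$ columns of $B(i,j)$ are columns of the grid. Then the part of $B(i,j)$ inside the grid is a \emph{V-site}. Its \emph{targets} are the rows of the grid in block-row $i$, numbered consecutively from $1$.

\medskip\noindent\textbf{H-sites.}
If $m\ge77\sigma$, we define \emph{H-sites} in the same way, with $i+j$ odd and with the roles of rows and columns exchanged. If $m<77\sigma$, there are no H-sites.

\medskip
Every site has at most $\sigma$ targets. A V-site has at least $\sigma$ rows: those of block-row $i-1$ if $i\ge1$, and those of block-row $0$ if $i=0$. Similarly, an H-site has at least $\sigma$ columns.

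\begin{claim}
\label{cl:sites}
There are at most $\sigma/9$ sites, and a rectangle with sides at most $\sigma$ meets at most one of them. If every target of every site has a covered cell inside that site, then the grid is $77\sigma$-blocked.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:sites}]
At most $2m/\sigma$ block-rows meet the grid, and each provides the targets of at most $n/(74\sigma)+1\le n/(37\sigma)$ V-sites. The symmetric bound holds for H-sites when they exist. So for large $\sigma$ the number of sites is at most
\[
\frac{4mn}{37\sigma^2}\le\frac{4(\sigma+1)^3}{37\sigma^2}\le\frac\sigma9 .
\]

If $(i,j)\in\Lambda$ and $|i|,|j|\le3$, then $|j-6i|<37$, which forces $j=6i$ and hence $i=j=0$. Thus distinct points of $\Lambda$ differ by at least $4$ in some coordinate, and any two sites are separated by at least $\sigma$ rows or at least $\sigma$ columns.

Finally, a horizontal stick of length $77\sigma$ in block-row $i$ of the grid spans $76$ consecutive block-columns entirely. Among the middle $74$ there is a $j$ with $(i,j)\in\Lambda$ and $i+j$ even. The stick therefore crosses the full width of a V-site along one of its targets, and is not empty. Vertical sticks of length $77\sigma$ exist only if $m\ge77\sigma$, and then the H-sites deal with them in the same way.
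\end{proof}

\noindent\textbf{The strategy.}
The \emph{load} of a site is the total length of the sticks that Alice has placed in it, and the site is \emph{open} while its load is less than $\sigma$. On each of her turns $t\le\sigma-1$ on which some site is open, Alice selects a site as follows. If the opponent's rectangle from turn $t-1$ meets an open site, she selects that site, which is unique by Claim~\ref{cl:sites}. Otherwise she selects any open site.

Suppose she selects a V-site of load $y$; H-sites are treated symmetrically. She chooses a column in which all cells of the site are empty. In that column, and inside the site, she places a stick of length $t$ that meets those of the targets $y+1,\dots,y+t$ that exist. There is room for it because the site has at least $\sigma$ rows. On all her other turns she plays arbitrarily.

\begin{claim}
\label{cl:legal}
The selected V-site always has an empty column.
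\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:legal}]
The site has been open from the start. So if the opponent met it on a turn $u<t-1$, then Alice answered in it with a stick of length $u+1$. The opponent's rectangle met at most $u+1$ columns, and hence all such rectangles together meet at most $y$ columns. Alice's own sticks meet at most $y$ columns, and the rectangle of turn $t-1$ meets at most $t$. The total is at most $2y+t<3\sigma$, and the site has $3\sigma$ columns.
\end{proof}

Assume that the game lasts at least $\sigma-1$ turns, as otherwise we are done. Suppose that some site is still open after turn $\sigma-1$. Then Alice has played in an open site on each of her turns so far, and the loads add up to at least $(\sigma-2)^2/4$, whether she moves first or second. On the other hand every load is less than $2\sigma$, so by Claim~\ref{cl:sites} they add up to at most $2\sigma^2/9$. For large $\sigma$ this is a contradiction.

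Thus every site has reached load $\sigma$ by turn $\sigma-1$, and Alice's sticks meet all its targets. The grid is then $77\sigma$-blocked by Claim~\ref{cl:sites}, and Lemma~\ref{lem:end} shows that the game has fewer than $77C_0\sigma$ turns.
\end{proof}

Together with Theorem~\ref{thm:lower}, this answers our question for square grids up to a constant factor.

\begin{corollary}
$s(n)=\Theta(n^{2/3})$.
\end{corollary}

\section{Building Short \packit\ Games}
\label{sec:build}

We return to the cooperative setting, first to examine the constant for square grids and then to treat grids of arbitrary shape.

\subsection{The leading constant}

\begin{theorem}[Sharp constant]
\label{thm:constant}
\leavevmode
\begin{enumerate}
\item If $\Q$ is infinite, then $\liminf_{n\to\infty}s(n)/n^{2/3}=2$.
\item If $\Q$ is finite, then $\liminf_{n\to\infty}s(n)/n^{2/3}\ge\sqrt[3]{12}$.
\item We have $s(n)\sim2n^{2/3}$ if and only if $\Q$ is infinite and the ratio of its consecutive elements tends to $1$.
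\end{enumerate}
\end{theorem}

The Hardy--Littlewood conjecture predicts that the number of Sophie Germain primes up to $x$ is asymptotic to a positive multiple of $x/\log^2x$. This would imply the condition in (3).

To match Theorem~\ref{thm:lower} we must build walls at spacing $q$ out of sticks of lengths $1,\dots,2q-2$, wasting almost nothing. About half of these sticks are longer than the spacing, and sticks cannot cross. We join them in pairs of total length $2q-1$, which is exactly the length needed for the familiar basket weave pattern in Figure~\ref{fig:games}.

\begin{lemma}
\label{lem:weave}
Let $q$ be odd and $k:=\lfloor n/q\rfloor$. If $k\ge24$ and $q\ge(k+4)^2$, then some play of length $2q-2$ leaves the $n\times n$ grid $q$-blocked. If in addition $q\in\Q$, then $s(n)\le2q-1$.
\end{lemma}

\begin{proof}
The number $n-1-(k-1)q$ lies between $q-1$ and $2q-2$, so it is the sum of two integers $e,e'$ between $(q-1)/2$ and $q-1$. Number both the rows and the columns from $-e$ to $(k-1)q+e'$. Call a row or column a \emph{wall} if its number is divisible by $q$. The grid has $2k$ walls, and it is $q$-blocked once they are covered.

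For $(i,j)\in\mathbb Z^2$, consider the stick of length $2q-1$ centered at the cell $(iq,jq)$, horizontal if $i+j$ is even and vertical if $i+j$ is odd. These sticks partition the cells of the plane that have a coordinate divisible by $q$. Indeed, each center lies only in its own stick, and the $q-1$ cells between two neighboring centers lie in the stick of exactly one of the two.

The nonempty intersections of these sticks with the grid will be called \emph{bars}. A bar is \emph{whole} if it has length $2q-1$, and \emph{cut} otherwise. There are at most $k^2$ whole bars, as the grid contains $k^2$ centers. A cut bar contains the first $e$ or the last $e'$ cells of a wall. So there are at most $4k$ cut bars, and their lengths are between $(q-1)/2$ and $2q-2$. We assign to each bar two numbers from $\{1,\dots,2q-2\}$ that add up to its length, using no number twice.

\medskip\noindent\textbf{Cut bars.}
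We treat these one at a time. For a bar of length $\lambda$, the pairs $\{a,\lambda-a\}$ with $1\le a<\lambda/2$ are disjoint, and there are at least
\[
\frac{\lambda-2}{2}\ge\frac{q-5}{4}>8k
\]
of them, since $q\ge k^2+8k+16\ge32k+16$. Fewer than $8k$ numbers have been used so far, and so one of these pairs is still free.

\medskip\noindent\textbf{Whole bars.}
The $q-1$ pairs $\{a,2q-1-a\}$ with $1\le a\le q-1$ are disjoint. At least $q-1-8k\ge k^2$ of them are still free, which is enough for all the whole bars.

\medskip
Split each bar into two sticks of the assigned lengths, and play the stick of length $t$ on turn $t$. On each remaining turn $t\le2q-2$ we play a $2\times\lceil t/2\rceil$ rectangle, which has area $t$ or $t+1$. To find room for these, note that the walls enclose $(k-1)^2\ge4$ squares of side $q-1$. Four of the squares can be divided into $2q-2$ slots of dimensions $2\times(q-1)$, so each of these rectangles can have a slot of its own. This play covers all the walls.

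Now let $q\in\Q$. Put $t=2q-1$ if $2q-1$ is prime, and $t=2q$ otherwise. Both $t$ and $t+1$ have a prime factor that is at least $q$, so no extension of our play includes turn $t$. Hence $s(n)\le2q-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
For (1), take a large $q\in\Q$ and put $n:=q(\lfloor\sqrt q\rfloor-4)$. Lemma~\ref{lem:weave} gives $s(n)<2q=(2+o(1))n^{2/3}$, and Theorem~\ref{thm:lower} gives the matching lower bound. Part (2) follows from the second statement of Theorem~\ref{thm:lower}, because $s(n)$ tends to infinity.

For (3), suppose first that $\Q$ is infinite with consecutive ratios tending to $1$. Let $q$ be its least element with $q\ge(n^{1/3}+4)^2$. Then $q\sim n^{2/3}$, and $k=\lfloor n/q\rfloor$ satisfies $24\le k\le n^{1/3}$ for large $n$. Lemma~\ref{lem:weave} and Theorem~\ref{thm:lower} now give $s(n)\sim2n^{2/3}$.

Conversely, suppose that $s(n)\sim2n^{2/3}$. Theorem~\ref{thm:lower} provides elements $q(n)\in\Q$ with $q(n)\sim n^{2/3}$. Given $\varepsilon>0$, the choice $n=\lfloor((1+\varepsilon)x)^{3/2}\rfloor$ shows that $\Q$ meets the interval $(x,(1+2\varepsilon)x)$ for every large $x$, as required.
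\end{proof}

\subsection{Rectangular grids}
We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ for $f=\Theta(g)$, with absolute implied constants. For $y\ge0$, define
\[
\Phi(y):=\bigl(\log(y+16)\bigr)^{\delta}\bigl(\log\log(y+16)\bigr)^{3/2},
\]
where $\delta:=1-(1+\log\log2)/\log2=0.086\ldots$ and logarithms are natural.

\begin{theorem}[All grids]
\label{thm:all}
For all positive integers $m\le n$,
\[
s(m,n)\asymp
\begin{cases}
(mn)^{1/3}&\text{if }m\ge\sqrt n,\\[2pt]
\sqrt{n\,\Phi\bigl(\min(m,\sqrt n/m)\bigr)}&\text{if }m\le\sqrt n.
\end{cases}
\]
\end{theorem}

For example, $s(m,n)$ has order $\sqrt n$ both for $m=1$ and for $m=\lceil\sqrt n\,\rceil$, but for $m=\lceil n^{1/4}\rceil$ it has order
\[
\sqrt n\,(\log n)^{\delta/2}(\log\log n)^{3/4}.
\]
So adding rows to a grid can shorten its shortest game by an unbounded factor. The reason is that on a thin grid most sticks are too long to stand upright. A turn can then obstruct a constant fraction of the rows only if one of its areas has a divisor comparable to $m$. Such integers were counted by Ford in his solution of the multiplication table problem. Let $H(x,y,z)$ be the number of positive integers up to $x$ that have a divisor in $(y,z]$.

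\begin{proposition}[{Ford~\cite[Corollary 2]{ford}}]
\label{prop:ford}
For $1\le y\le x/2$,
\[
H(x,y,2y)\asymp\frac{x}{\Phi(\min(y,x/y))}.
\]
\end{proposition}

Ford writes $3$ where we write $16$, which only affects the implied constants. With our choice, $\Phi$ is increasing and $\Phi\ge1$. From the inequalities $\log(\lambda y+16)\le(1+\log\lambda)\log(y+16)$ and $y^2+16\le(y+16)^2$ we get
\begin{equation}
\label{eq:slow}
\Phi(\lambda y)\le(1+\log\lambda)^2\,\Phi(y)\quad\text{for }\lambda\ge1,
\qquad\text{and}\qquad\Phi(y^2)\le4\Phi(y).
\end{equation}
In particular, $\Phi(y)\ll(1+\log y)^2\ll y$ for $y\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We may assume that $n$ is large, since $s(m,n)\ge1$ on the finitely many remaining grids. Both lower bounds rest on the following count.

\begin{claim}
\label{cl:rows}
In a game of length $T\le n/2$, let $h_t$ be the number of rows that $r_t$ meets. Then $\sum_{t\le T}h_t\ge mn/(6T)$.
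\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:rows}]
A row that meets $j$ rectangles has at most $j(T+1)$ covered cells. It has at most $(j+1)T$ empty cells, because no stick of length $T+1$ is empty. Hence $j\ge(n-T)/(2T+1)\ge n/(6T)$, and we sum over the rows.
\end{proof}

\noindent(\textbf{Case 1:} $m\ge\sqrt n$).
The upper bound is Theorem~\ref{thm:force}. For the lower bound, a game of length $T\le n/2$ has $\sum_th_t\le T(T+1)\le2T^2$, and so $T^3\ge mn/12$ by Claim~\ref{cl:rows}. Any other game has $T>n/2\ge(mn)^{1/3}/2$.

\medskip
\noindent(\textbf{Case 2:} $m\le\sqrt n$).
Put
\[
Y:=\min(m,\sqrt n/m)\ge1,\qquad F:=\Phi(Y),\qquad x:=\lfloor\sqrt{nF}\rfloor .
\]
We must show that $s(m,n)\asymp x$. Note that $x\ge m$ and $nF/2\le x^2\le nF$. Also $F\ll\log^2n$, so that $n/x$ tends to infinity with $n$, uniformly in $m$.

Write $Z(y):=\min(y,x/y)$. Then
\[
Y/2\le Z(m/2)\le2\sqrt F\,Y\ll Y^2,
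\]
and so~\eqref{eq:slow} gives
\begin{equation}
\label{eq:F}
\Phi(Z(m/2))\asymp F .
\end{equation}

\noindent\emph{Lower bound.}
Let $\rho(a)$ be the largest divisor of $a$ that does not exceed $m$, and let $y_j:=m/2^{j+1}$ for $j\ge0$. The intervals $(y_j,2y_j]$ with $y_j\ge1$ cover all the integers from $2$ to $m$. Since $Z(y_j)\ge Z(m/2)/2^j$, it follows from~\eqref{eq:slow} and~\eqref{eq:F} that $\Phi(Z(y_j))\gg F/(1+j)^2$. By Proposition~\ref{prop:ford},
\[
\sum_{a\le x}\rho(a)\le x+\sum_{j:\,y_j\ge1}2y_j\,H(x,y_j,2y_j)
\ll x+\frac{mx}{F}\sum_{j\ge0}\frac{(1+j)^2}{2^j}\ll\frac{mx}{F},
\]
where the last step uses $F\le\Phi(m)\ll m$.

Now take a game of length $T<x$, so that $T\le n/2$. The height $h_t$ is at most $m$ and divides $t$ or $t+1$, and thus $h_t\le\rho(t)+\rho(t+1)$. Claim~\ref{cl:rows} yields $mn/T\ll mx/F$, that is, $T\gg nF/x\ge x$.

\medskip
\noindent\emph{Upper bound.}
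Fix $m_0\ge2$ such that $\Phi(m)\le m/2$ for all $m\ge m_0$. If $m<m_0$, then every game has $T(T+1)/2\le mn$, and hence $T\ll\sqrt n\ll x$. So assume that $m\ge m_0$, which gives $F\le m/2$.

Starting from the left, cut the grid into $S:=\lfloor n/x\rfloor$ \emph{slabs} of $x$ columns each, ignoring the remainder. Call a turn $t\le x$ \emph{tall} if $t$ has a divisor in $(m/2,m]$. By Proposition~\ref{prop:ford} and~\eqref{eq:F}, the number of tall turns is $\gg x/F\ge n/(2x)$. It is therefore at least $cS$ for an absolute constant $c>0$.

Fix an integer $D\ge\max(8,2/c)$. Again starting from the left, form $\lfloor S/D\rfloor$ \emph{groups} of $D$ consecutive slabs, and reserve the first two slabs of each group. At most $2S/D\le cS$ slabs are reserved, so each can be assigned a different tall turn $t$. On that turn we place in the slab a rectangle of area $t$ whose height is in $(m/2,m]$; its width is at most $x$. In the first slab of a group it touches the top of the grid, and in the second it touches the bottom. Thus every row has a covered cell in every group.

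There are at least $3S/4\ge n/(2x)$ unreserved slabs. They split into at least $mn/(2x)\ge nF/x\ge x$ horizontal slots of dimensions $1\times x$. On each unassigned turn $t\le x$, we place a stick of length $t$ in a slot of its own.

We have described a play of length $x$. Every horizontal stick of length $2Dx$ crosses a whole group, and no vertical stick of that length fits in the grid. The grid is therefore $2Dx$-blocked, and Lemma~\ref{lem:end} gives $s(m,n)<2C_0Dx$.
\end{proof}

\section{Concluding Remarks}

We have shown that (i) the shortest game of \packit\ on the $n\times n$ grid has $\Theta(n^{2/3})$ turns, and so covers only a $\Theta(n^{-2/3})$ fraction of the cells; (ii) either player can force an ending of this order; (iii) the constant $2$ in the lower bound is sharp exactly when $\Q$ is infinite; and (iv) on arbitrary grids the order of magnitude is given by Theorem~\ref{thm:all}.

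Primes already appear in the gap conditions of Garrison, Heule, and Subercaseaux~\cite{packit}, where a stick of prime length is too long for the grid itself. In a short game the players create the same obstruction much earlier, by dividing the grid into small rooms. We leave the following questions open.
\begin{enumerate}
\item Can one prove $s(n)\le Cn^{2/3}$ unconditionally with a moderate value of $C$? The constant that comes from Lemma~\ref{lem:hard} is enormous.
\item If one player tries to shorten the game on the $n\times n$ grid and the other tries to prolong it, is the resulting length asymptotic to a constant times $n^{2/3}$, assuming the Hardy--Littlewood conjectures?
\item When $m<\sqrt n$, can a single player force an ending within $O(s(m,n))$ turns? Tall turns can be rare there, so the opponent may get many moves between two useful replies.
\end{enumerate}

\begin{thebibliography}{99}

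\bibitem{ford}
Kevin Ford.
\newblock The distribution of integers with a divisor in a given interval.
\newblock {\em Annals of Mathematics}, 168(2):367--433, 2008.

\bibitem{fordphi}
Kevin Ford.
\newblock Solutions of $\phi(n)=\phi(n+k)$ and $\sigma(n)=\sigma(n+k)$.
\newblock arXiv:2002.12155, 2020.

\bibitem{packit}
Thomas Garrison, Marijn J.~H. Heule, and Bernardo Subercaseaux.
\newblock PackIt! Gamified rectangle packing.
\newblock arXiv:2403.12195, 2024.

\bibitem{goddard}
Wayne Goddard.
\newblock Mistilings with dominoes.
\newblock {\em Discrete Mathematics}, 137:361--365, 1995.

\bibitem{glt}
Andr\'as Gy\'arf\'as, Jen\H{o} Lehel, and Zsolt Tuza.
\newblock Clumsy packing of dominoes.
\newblock {\em Discrete Mathematics}, 71(1):33--46, 1988.

\bibitem{hj}
Alfred W. Hales and Robert I. Jewett.
\newblock Regularity and positional games.
\newblock {\em Transactions of the American Mathematical Society}, 106:222--229, 1963.

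\bibitem{hb}
D.~R. Heath-Brown.
\newblock The divisor function at consecutive integers.
\newblock {\em Mathematika}, 31(1):141--149, 1984.

\bibitem{hildebrand}
Adolf Hildebrand.
\newblock On a conjecture of Balog.
\newblock {\em Proceedings of the American Mathematical Society}, 95:517--523, 1985.

\bibitem{maynard}
James Maynard.
\newblock Dense clusters of primes in subsets.
\newblock {\em Compositio Mathematica}, 152(7):1517--1554, 2016. arXiv:1405.2593.

\bibitem{mos}
Emma Miller, Mitchel O'Connor, and Nathan Shank.
\newblock Clumsy packing of polyominoes in finite space.
\newblock arXiv:2203.06675, 2022.

\bibitem{sands}
Bill Sands.
\newblock The gunport problem.
\newblock {\em Mathematics Magazine}, 44(4):193--196, 1971.

\bibitem{wau}
Stefan Walzer, Maria Axenovich, and Torsten Ueckerdt.
\newblock Packing polyominoes clumsily.
\newblock {\em Computational Geometry}, 47(1):52--60, 2014.

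\bibitem{yang}
Zhiyuan Yang.
\newblock Note on the largest prime factors of consecutive integers II.
\newblock arXiv:2611.25495, 2026.

\end{thebibliography}

\end{document}
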